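# Limits of Tensor-Free Newton Methods for Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

For functions with Lipschitz Hessian and Lipschitz third derivative, He and Zhang find an $(\varepsilon_g,\varepsilon_H)$-approximate second-order stationary point with $\widetilde{\mathcal O}(\max\{\varepsilon_g^{-4/3},\varepsilon_H^{-2}\})$ second-order oracle evaluations. Their method stores information across an inner loop, and its bound depends on the Hessian Lipschitz constant $L_H$. Third-order methods have neither feature. We study how far the two can be removed.

First, consider any deterministic method whose step is a continuous, orthogonally equivariant function of the current gradient and Hessian. Already in dimension three, it either fails on a convex quadratic or needs $\Omega(\varepsilon_g^{-3/2})$ iterations. Second, this obstruction disappears under randomization: a regularized Newton step with random parameters attains the accelerated complexity in expectation, up to logarithmic factors, with no memory and no function values. Third, with the other parameters fixed and the dimension unrestricted, the optimal second-order oracle complexity is $\log_4\log L_H+\mathcal O(1)$, for deterministic and randomized algorithms alike. Thus the dependence on $L_H$ cannot be eliminated.

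**Keywords:** nonconvex optimization; Newton method; lower bound; oracle complexity.

**MSC Classification (2020):** 90C26, 90C60, 49M15, 68Q17.

## 1 Introduction

Regularized Taylor methods have a simple structure: when the Lipschitz constant is known, each step is a fixed function of the derivatives at the current point. Cubic regularization finds a point with gradient norm at most $\varepsilon_g$ in $\mathcal O(\varepsilon_g^{-3/2})$ such steps (Nesterov and Polyak, 2006). If the third derivative is Lipschitz and available, the count drops to $\mathcal O(\varepsilon_g^{-4/3})$, with no Lipschitz assumption on the Hessian (Birgin et al., 2017; Cartis et al., 2020).

Finite differences recover the better exponent from lower-order information, at a cost that grows with the dimension (Doikov and Grapiglia, 2025; Kabgani, 2026). He and Zhang (2026) obtain it from gradients and Hessians with no such cost. Their single-loop method has exponent $3/2$. Their accelerated method reaches $4/3$ through an inner loop that compares each Hessian with a stored one, and the length of this loop is bounded by a logarithm involving $L_H$. They ask whether the logarithm can be removed, whether a single-loop or branch-free version exists, and what lower bounds hold for a second-order oracle.

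Existing lower bounds settle the exponent for unrestricted algorithms. The construction of Carmon et al. (2020) gives $\Omega(\varepsilon_g^{-4/3})$ even when all derivatives are available, so it does not separate second-order from third-order methods. The $\Omega(\varepsilon_g^{-3/2})$ examples of Cartis et al. (2018) and Carmon et al. (2020) do not have uniformly Lipschitz third derivatives. The $\Omega(\varepsilon_g^{-5/3})$ bounds of Zhou (2026) and Zhang et al. (2026) concern first-order oracles. Closest to our third result, Arjevani et al. (2019) prove a doubly logarithmic lower bound in the accuracy for deterministic strongly convex minimization.

In this paper, we call a method *memoryless* if its step depends only on the current gradient and Hessian, the problem parameters, and possibly fresh randomness. We prove three results.

1. A deterministic memoryless method gains nothing from third-derivative smoothness if its rule is continuous, orthogonally equivariant, and convergent on convex quadratics (Theorem 3.4). The step need not be a Newton step or decrease the objective. The same bound holds for arbitrary deterministic memoryless rules that never increase the objective (Theorem 3.5).
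2. A random mixture of six memoryless rules attains $\widetilde{\mathcal O}(\max\{\varepsilon_g^{-4/3},\varepsilon_H^{-2}\})$ in expectation, given upper bounds on the Lipschitz constants (Theorem 4.4).
3. Over all second-order algorithms, with the other parameters fixed and the dimension unrestricted, the complexity is $\log_4\log L_H$ up to an additive constant (Theorem 5.4).

The first result is in the spirit of McMullen's (1987) obstruction to purely iterative root finding, although the proofs are unrelated. Cancelling Taylor terms across several trial points appears in Carmon et al. (2017) and He and Zhang (2026), and Yu et al. (2018) use a random sign to cancel the cubic term in negative-curvature steps. Replacing a loop by a rare random event follows Kovalev et al. (2020).

## 2 Preliminaries

We minimize $f:\mathbb R^d\to\mathbb R$ from a point $x^0$ with $f(x^0)-\inf f\le\Delta$. A point is $(\varepsilon_g,\varepsilon_H)$-*stationary* if $\|\nabla f(x)\|\le\varepsilon_g$ and $\lambda_{\min}(\nabla^2f(x))>-\varepsilon_H$. Norms are Euclidean or induced by the Euclidean norm, and $\|v\|_A^2=\langle Av,v\rangle$ for $A\succ0$. For a symmetric third-order tensor $T$, we write $T[s]$ for the matrix $T[s,\cdot,\cdot]$ and $T[s]^3$ for $T[s,s,s]$.

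**Assumption 2.1.** The function $f$ is bounded below, $\nabla^2f$ is $L_H$-Lipschitz, and $\nabla^3f$ is $L_T$-Lipschitz.

We denote this class by $\mathcal F(L_H,L_T)$. If $g,H,T$ are the first three derivatives at $x$, Taylor's theorem gives

$$\Big|f(x+s)-f(x)-\langle g,s\rangle-\tfrac12\langle Hs,s\rangle-\tfrac16T[s]^3\Big|\le\tfrac{L_T}{24}\|s\|^4,\tag{1}$$

$$\big\|\nabla f(x+s)-g-Hs-\tfrac12T[s]s\big\|\le\tfrac{L_T}6\|s\|^3,\qquad \big\|\nabla^2f(x+s)-H-T[s]\big\|\le\tfrac{L_T}2\|s\|^2,\tag{2}$$

$$\|\nabla f(x+s)-g-Hs\|\le\tfrac{L_H}2\|s\|^2.\tag{3}$$

Replacing $f(x)$ by $f(bx)/a$ multiplies $\Delta,\varepsilon_g,\varepsilon_H,L_H,L_T$ by $1/a,\ b/a,\ b^2/a,\ b^3/a,\ b^4/a$, respectively. We use this rescaling to normalize parameters. We also fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

**Organization.** Section 3 proves the lower bounds for memoryless methods. Section 4 presents the randomized method. Section 5 determines the dependence on $L_H$.

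## 3 Lower Bounds for Memoryless Methods

The theorems of this section assume

$$\varepsilon_g\le c\,L_H^3/L_T^2,\qquad \Delta\ge C\,L_T^{-1/3}\varepsilon_g^{4/3},\tag{4}$$

with absolute constants $c,C>0$. The first condition says that the third-order bound $\Delta L_T^{1/3}\varepsilon_g^{-4/3}$ is smaller than $\Delta\sqrt{L_H}\,\varepsilon_g^{-3/2}$. The second says that it is at least a constant. Both bounds are invariant under rescaling, so in the proofs we take $L_H=L_T=1$ and write $\varepsilon=\varepsilon_g$.

Let $K\ge12$ be a large absolute constant. Constants hidden in $\mathcal O(\cdot)$ in this section do not depend on $K$. Assume $\varepsilon\le K^{-2}$ and put $\delta=K\sqrt\varepsilon\le1$. For an integer $n\ge1$, define a bounded ramp $\phi$ by

$$\phi(0)=0,\qquad \phi'(z)=\chi\Big(1+\frac{|z|-n\delta}{K\varepsilon^{1/3}}\Big).$$

Then $\phi(z)=z$ for $|z|\le n\delta$, and

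$$\varepsilon|\phi|\le K(n\varepsilon^{3/2}+\varepsilon^{4/3}),\qquad \varepsilon|\phi'''|+\varepsilon|\phi''''|=\mathcal O(K^{-2}).\tag{5}$$

### 3.1 Continuous rules

Consider the iteration

$$x^{k+1}=x^k+\Psi\big(\nabla f(x^k),\nabla^2f(x^k)\big)\tag{6}$$

in $\mathbb R^3$. The rule $\Psi$ may be tuned to all problem parameters.

**Assumption 3.1.**

- (a) $\Psi$ is continuous on the set $\{(g,H):\|g\|>\varepsilon_g,\ H\succeq0\}$.
- (b) On this set, $\Psi(Ug,UHU^\top)=U\Psi(g,H)$ for every orthogonal $U$.
- (c) On every convex quadratic that is bounded below, and from every starting point, some iterate has gradient norm at most $\varepsilon_g$.

Nothing is assumed when $H$ has a negative eigenvalue, so negative-curvature branches are allowed. Cubic regularization and the single-loop method of He and Zhang satisfy (a) and (b) for every positive choice of their parameters.

The obstruction arises in a valley. On a flat valley floor the method must approach the floor, and on a sloped floor it must travel along it. Continuity produces an intermediate step. We then bend the valley so that this step reproduces the same derivatives, up to rotation.

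Let $P=\operatorname{diag}(1,1,0)$ and $q(x)=\frac12(x_1^2+x_2^2)$.

**Lemma 3.2 (An intermediate step).** *Under Assumption 3.1, there is $g=(y,0,-\sigma)$ with $y,\sigma\ge0$ and $\|g\|=2\varepsilon$ such that $\Psi(g,P)=(s_1,0,s_3)$ and*

$$\max\{|y+s_1|-y,\ |s_3|-\delta\}=0.\tag{7}$$

*Proof.* Reflection of the second coordinate fixes $((y,0,-\sigma),P)$. Hence the second component of the step vanishes by (b). When $\sigma=0$, the third component vanishes for the same reason.

For $y>\varepsilon$, write $\Psi((y,0,0),P)=(s_1(y),0,0)$. On the quadratic $q$, iterates starting on the first axis stay there, and their gradient norms follow the map $y\mapsto|y+s_1(y)|$. By (c), this map has no fixed point in $(\varepsilon,\infty)$, and it cannot exceed $y$ on the whole interval. By continuity, $|y+s_1(y)|<y$ for all $y>\varepsilon$.

Now let $(y,\sigma)=2\varepsilon(\cos t,\sin t)$ for $t\in[0,\pi/2]$. The left side of (7) is continuous in $t$. It is negative at $t=0$, and it is nonnegative at $t=\pi/2$, where $y=0$. Therefore it vanishes for some $t$. ∎

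**Lemma 3.3 (Repeating the step).** *Let $g=(y,0,-\sigma)$ and $s=(s_1,0,s_3)$ satisfy $y,\sigma\ge0$, $\|g\|=2\varepsilon$ and (7). If $K$ is large enough, there are $f\in\mathcal F(1,1)$, points $x^k$ and orthogonal matrices $U_k$ such that, for $0\le k\le n$,*

$$\nabla f(x^k)=U_kg,\qquad \nabla^2f(x^k)=U_kPU_k^\top,\qquad x^{k+1}=x^k+U_ks,$$

*and $f(x^0)-\inf f=\mathcal O\big(K^2(n\varepsilon^{3/2}+\varepsilon^{4/3})\big)$.*

*Proof.* Suppose first that $|y+s_1|=y$. Take $f(x)=q(x)-\sigma\phi(x_3)$ and $x^0=(y,0,0)$. The points have the form $x^k=(\pm y,0,ks_3)$, with $U_k=\operatorname{diag}(\pm1,1,1)$. All claims follow from $|s_3|\le\delta$ and (5).

Otherwise $|s_3|=\delta$ and $-4\varepsilon\le s_1\le0$. In this case we use a helical valley.

*The points.* For $\tau$ with the sign of $s_3$ and $\delta/2\le|\tau|\le\delta$, let $a=|s_1|/(1-\cos\tau)$. Since $1-\cos\tau\ge\tau^2/4$,

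$$a\tau^2\le16\varepsilon,\qquad a\le64K^{-2}\le\tfrac12.$$

The quantity $a^2\sin^2\tau+\tau^2$ is below $\delta^2$ at $|\tau|=\delta/2$ and at least $\delta^2$ at $|\tau|=\delta$. Fix $\tau$ at which it equals $\delta^2$, and set

$$x^k=(a\cos k\tau,\ a\sin k\tau,\ k\tau).$$

Let $Q$ be the rotation by $\tau$ about the third axis. Let $U$ be the rotation about the first axis that takes $e_3$ to the unit vector $b=(0,a\sin\tau,\tau)/s_3$. Then $x^1-x^0=Us$. Consequently $x^{k+1}-x^k=U_ks$ with $U_k=Q^kU$.

*The valley.* The functions

$$u=x_1\cos x_3+x_2\sin x_3-a,\qquad v=\frac{x_2\cos x_3-x_1\sin x_3}{\sqrt{1+a^2}}$$

are invariant under the screw motion $x\mapsto Qx+\tau e_3$, which takes $x^k$ to $x^{k+1}$. At $x^0$ they vanish, and their gradients are $e_1$ and $(0,1,-a)/\sqrt{1+a^2}$. We can therefore write

$$Ug=c_1\nabla u(x^0)+c_2\nabla v(x^0)+c_3e_3,\qquad c_i=\mathcal O(\varepsilon).$$

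Put $G=\frac12(u^2+v^2)+c_1u+c_2v$. With $b_0=(0,a,1)/\sqrt{1+a^2}$, we have

$$\nabla^2G(x^0)=I-b_0b_0^\top+\mathcal O(\varepsilon),\qquad UPU^\top=I-bb^\top.$$

Since $b$ is a positive multiple of $(0,a\sin\tau/\tau,1)$, we have $\|b-b_0\|=\mathcal O(a\tau^2)=\mathcal O(\varepsilon)$. Thus $E=UPU^\top-\nabla^2G(x^0)$ has norm $\mathcal O(\varepsilon)$.

*The function.* Let $B(z)=\frac12\chi(10\|z\|/\delta)\langle Ez,z\rangle$, and define

$$f(x)=q(x)+\chi(q(x))\big(G(x)-q(x)\big)+c_3\phi(x_3)+\sum_{k=0}^nB\big(Q^{-k}(x-x^k)\big).$$

The terms of the sum have disjoint supports, because their radii are at most $\delta/5$ and their centers are at least $\delta/2$ apart. Also $\chi(q)=1$ near each $x^k$. The screw invariance now gives the required gradients and Hessians.

*Smoothness.* The identity $(u+a)^2+(1+a^2)v^2=2q$ yields

$$G-q=(c_1-a)u+c_2v-\tfrac{a^2}2(1+v^2).$$

On $\{q\le2\}$, this function and its derivatives up to order four are $\mathcal O(a+\varepsilon)=\mathcal O(K^{-2})$. The third and fourth derivatives of $B$ are $\mathcal O(\varepsilon/\delta^2)=\mathcal O(K^{-2})$. Together with (5), this gives $\|\nabla^3f\|,\|\nabla^4f\|\le1$ for large $K$.

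*The gap.* We have $f(x^0)=0$. The first two terms of $f$ form a convex combination of $q\ge0$ and $G\ge-\frac12(c_1^2+c_2^2)$. The ramp is bounded by (5), and $|B|=\mathcal O(\varepsilon\delta^2)$. The bound on the gap follows. ∎

**Theorem 3.4.** *There are absolute constants $c,C>0$ with the following property. Under (4) and Assumption 3.1, there are $f\in\mathcal F(L_H,L_T)$ on $\mathbb R^3$ and $x^0$ with $f(x^0)-\inf f\le\Delta$ such that the iterates (6) satisfy*

$$\|\nabla f(x^k)\|=2\varepsilon_g\qquad\text{for all }k\le c\,\Delta\sqrt{L_H}\,\varepsilon_g^{-3/2}.$$

*Proof.* Apply Lemma 3.3 to the step from Lemma 3.2, with $n=\lceil c\Delta\varepsilon^{-3/2}\rceil$. By equivariance, the points $x^k$ are the iterates of (6). The gap is $\mathcal O(K^2(c\Delta+\varepsilon^{4/3}))$, which is at most $\Delta$ for suitable $c$ and $C$. ∎

Cubic regularization with parameter $L_H$ satisfies Assumption 3.1, so the bound is tight up to a constant factor.

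### 3.2 Descent rules

A simpler argument covers rules that may be discontinuous, basis-dependent or randomized, provided that they move downhill.

**Theorem 3.5.** *Consider a memoryless rule in any dimension. Suppose that, for every $f\in\mathcal F(L_H,L_T)$ and every $x$ with $\|\nabla f(x)\|>\varepsilon_g$, its step satisfies $\mathbb Ef(x+s)\le f(x)$. Suppose also that the rule is deterministic, or that $\langle\nabla f(x),s\rangle\le0$ almost surely. Under (4), there is an instance in $\mathcal F(L_H,L_T)$ with gap at most $\Delta$ on which, with probability at least $1/2$, all iterates with $k\le c\Delta\sqrt{L_H}\,\varepsilon_g^{-3/2}$ have gradient norm $2\varepsilon_g$.*

*Proof.* Let $Z$ be the first component of the step at $(g,H)=(-2\varepsilon e_1,0)$. Then $Z\ge0$. For a deterministic rule, this follows by testing descent on $-2\varepsilon\phi(x_1)$ at the origin.

For a small absolute constant $c_0>0$, the function

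$$h(z)=c_0\chi(-z)(z-\sin z)-2\varepsilon z$$

has third and fourth derivatives bounded by $1$. It satisfies $h(0)=h''(0)=0$ and $h'(0)=-2\varepsilon$. Let $z_0=\sqrt{28\varepsilon/c_0}$, and take $K$ so large that $4z_0\le\delta$.

For $z\ge0$ we have $z-\sin z\ge\frac17\min\{z^3,z\}$, and hence $h(z)\ge2\varepsilon z-4\varepsilon z_0$. In particular, $h$ is bounded below on $\mathbb R$. Testing descent on $h(x_1)$ gives $\mathbb EZ\le2z_0\le\delta/2$.

Now run the rule on $-2\varepsilon\phi(x_1)$ from the origin. While $x_1\le n\delta$, the increments of $x_1$ are independent copies of $Z$. By Markov's inequality, $x_1^k\le n\delta$ for all $k\le n$ with probability at least $1/2$. Choosing $n$ as in Theorem 3.4 and using (5) completes the proof. ∎

## 4 A Randomized Memoryless Newton Method

### 4.1 Algorithm design

Each obstruction suggests a remedy. To permit long steps, we multiply the step by a random number whose third moment is zero. To avoid being held at an intermediate step, we alternate at random between two models, one of which ignores small gradients.

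Define

$$N=\Delta\max\{L_T^{1/3}\varepsilon_g^{-4/3},\ L_T\varepsilon_H^{-2}\},\qquad \kappa=\frac{L_H}{\min\{(L_T^2\varepsilon_g)^{1/3},(L_T\varepsilon_H)^{1/2}\}}.$$

For an integer $R\ge100$, let $M=RL_T$ and $\ell=\min\{(\varepsilon_g/(2M))^{1/3},(\varepsilon_H/M)^{1/2}\}$.

> **Algorithm 1: Randomized Memoryless Newton Method**
>
> For $k=0,1,2,\dots$
>
> 1. Draw $\theta_k\in\{0,1\}$, with $\theta_k=0$ having probability $R^{-3}$.
> 2. Independently draw $\xi_k\in\{1,R,-R\}$ with probabilities proportional to $R^3,1,2$.
> 3. Let $s^k$ minimize $\ \langle\nabla f(x^k),s\rangle+\frac12\langle\nabla^2f(x^k)s,s\rangle+\theta_kM\ell^3\|s\|+\frac M4\|s\|^4$.
> 4. Set $x^{k+1}=x^k+\xi_ks^k$.

Ties in line 3 are broken by any fixed rule. For a given $\|s\|$, this line minimizes a quadratic on a sphere, so it reduces to an eigen-decomposition and a one-dimensional problem. For a positive semidefinite Hessian, the model is strictly convex. Hence each of the six values of $(\theta,\xi)$ gives a rule satisfying Assumption 3.1(a) and (b).

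### 4.2 Convergence analysis

We replace $f(x)$ by $f(\ell x)/(M\ell^4)$. Then $M=\ell=1$, $L_T=1/R$, $L_H\le\kappa$, and the gap is at most $RN$. It suffices to reach a point with $\|\nabla f\|\le2$ and $\nabla^2f\succ-I$.

Let $-D_\theta(x)$ be the optimal value in line 3 at $x$. A minimizer $s$ satisfies

$$0\le-\langle g,s\rangle=\langle Hs,s\rangle+\theta\|s\|+\|s\|^4,\qquad \|g+Hs\|\le\theta+\|s\|^3.\tag{8}$$

The sign follows by comparing $s$ with $-s$, and the rest is first-order optimality.

**Lemma 4.1 (Expected decrease).** *For either value of $\theta$, we have $\mathbb E_\xi f(x+\xi s)\le f(x)-\frac12D_\theta(x)$.*

*Proof.* The law of $\xi$ gives

$$\mathbb E\xi\ge0.99,\qquad 1\le\mathbb E\xi^2\le1.03,\qquad \mathbb E\xi^3=0,\qquad \mathbb E\xi^4\le4R.$$

By (1) and (8), the expected change in $f$ is at most

$$-\big(\mathbb E\xi-\tfrac12\mathbb E\xi^2\big)|\langle g,s\rangle|-\tfrac12\|s\|^4+\tfrac16\|s\|^4\le-\tfrac14|\langle g,s\rangle|-\tfrac13\|s\|^4.$$

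By (8) again, $D_\theta(x)\le\frac12|\langle g,s\rangle|+\frac14\|s\|^4$. ∎

**Lemma 4.2.** *If $D_0(x)\le\gamma^2/2$ with $0<\gamma\le1/10$, then $A=H+I\succeq I/2$ and $|\langle g,v\rangle|\le\gamma\|v\|_A$ for all $v$.*

*Proof.* Suppose $H$ has an eigenvalue below $-1/2$. A suitably signed eigenvector of length $1/\sqrt2$ then gives $D_0(x)>1/16$, a contradiction.

If $\|v\|_A=\gamma$, then $\|v\|^2\le2$, and so

$$|\langle g,v\rangle|\le D_0(x)+\tfrac12\langle Hv,v\rangle+\tfrac14\|v\|^4\le\tfrac{\gamma^2}2+\tfrac12\|v\|_A^2=\gamma^2.$$

The claim follows by homogeneity. ∎

Let $s(x)$ denote the minimizer for $\theta=1$. We call $x$ *quiet* if

$$D_0(x)\le\tfrac1{200}\qquad\text{and}\qquad\nabla^2f\big(x\pm Rs(x)\big)\succeq-4I\ \text{ for both signs.}$$

At a quiet point, put $\nu(x)=\|s(x)\|_{\nabla^2f(x)+I}$. The second condition plays the role of the relative curvature test of He and Zhang, but here it appears only in the analysis.

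**Lemma 4.3 (Contraction).** *At a quiet point, $\nu(x)\le1/10$ and $\|s(x)\|\le\nu(x)/5$. If $x_+=x+s(x)$ is also quiet, then $\nu(x_+)\le\nu(x)/2$.*

*Proof.* Write $s,\nu,A$ for the quantities at $x$, and add the subscript $+$ at $x_+$. Lemma 4.2, (8), and the inequality $t-t^2+t^4\ge t/2$ for $t\ge0$ give

$$\nu^2+\tfrac12\|s\|\le-\langle g,s\rangle\le\tfrac\nu{10}.$$

This proves the first two bounds. In particular, $\|s\|\le1/50$.

By (2) and quietness, $H\pm RT[s]\succeq-(4+R\|s\|^2/2)I$. Since $A\succeq I/2$,

$$\pm T[s]\preceq\big(7/R+\|s\|^2\big)A\preceq\tfrac1{12}A.$$

Another use of (2) gives $A_+\succeq A/4$. Hence $|T[s,s,s_+]|\le\nu\nu_+/6$. Applying (8) at both points, together with (2), we obtain

$$\nu_+^2-\|s_+\|^2+\|s_+\|\le-\langle g_+,s_+\rangle\le(1+2\|s\|^3)\|s_+\|+\tfrac1{12}\nu\nu_+.$$

The terms $\|s_+\|$ cancel. Moreover, $\|s_+\|^2\le\nu_+^2/25$ and $2\|s\|^3\|s_+\|\le\nu\nu_+/1000$. Therefore $\nu_+\le\nu/2$. ∎

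**Theorem 4.4.** *Under Assumption 2.1, take $R=\lceil100+\log^{1/3}(2+\kappa)\rceil$. The expected number of iterations before Algorithm 1 reaches an $(\varepsilon_g,\varepsilon_H)$-stationary point is*

$$\mathcal O\big((1+N)\log^{7/3}(2+\kappa)\big).$$

*Each iteration uses one gradient and one Hessian.*

*Proof.* Let $J=R^3$, and split the run into blocks of $J+2$ iterations. Given the first point $z^0$ of a block, define $z^{j+1}=z^j+s(z^j)$. The algorithm follows $z^0,\dots,z^J$ with probability at least $(1-4/J)^J\ge e^{-5}$.

Suppose all these points are quiet. Lemma 4.3 gives $\|s(z^{J-1})\|\le2^{1-J}/50$. Since $4^J\ge\kappa$, (3) and (8) give $\|\nabla f(z^J)\|\le2$. Lemma 4.2 gives $\nabla^2f(z^J)\succeq-I/2$. Thus $z^J$ is stationary.

Suppose instead that some $z^j$ is not quiet. There are two cases.

- If $D_0(z^j)>1/200$, the step from $z^j$ has expected decrease at least $1/(400J)$ by Lemma 4.1.
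- Otherwise, with probability at least $1/(2J)$, that step reaches a point whose Hessian has an eigenvalue below $-4$. There a unit eigenvector shows that $D_\theta\ge3/4$ for both values of $\theta$.

Every step has nonnegative conditional expected decrease. In both cases, the block therefore has expected decrease at least $e^{-5}/(400J)$.

Let $p$ be the conditional probability that a block contains a stationary point, and let $\eta\ge0$ be its conditional expected decrease. We have shown that $p+400J\eta\ge e^{-5}$. Sum this over the blocks up to the first successful one and take expectations. The terms $p$ contribute at most $1$, and the terms $\eta$ contribute at most $RN$.

The expected number of blocks is thus at most $e^5(1+400JRN)$. Multiplying by $J+2$ completes the proof. ∎

## 5 Dependence on the Hessian Lipschitz Constant

We now allow arbitrary algorithms, with unlimited memory and computation. Each query returns $(f(x),\nabla f(x),\nabla^2f(x))$, and we count queries until a stationary point is queried. Throughout this section, $L_T,\Delta,\varepsilon_g,\varepsilon_H>0$ are fixed.

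### 5.1 Lower bound

Rescale so that $\varepsilon_g=1$ and $L_T=C_0$, a large absolute constant. Choose $\alpha_0\in(0,1]$ with $2\alpha_0^4\le\Delta$. For $i=1,\dots,m$, put

$$\lambda_i=24/\alpha_{i-1}^2,\qquad \alpha_i=\alpha_{i-1}^4/96,$$

and let $\Lambda=\lambda_m$.

The variable is $x=(x_1,\dots,x_m)$ with $x_i\in\mathbb R^{d_i}$. We set $d_0=1$ and treat $x_0=\alpha_0$ as a constant. Given matrices $G_i\in\mathbb R^{d_i\times d_{i-1}^2}$, define

$$q_i=G_i(x_{i-1}\otimes x_{i-1}),\qquad r_i=\lambda_ix_i-q_i,\qquad p(x)=\tfrac12\sum_{i=1}^m\|r_i\|^2+\|x\|^4,$$

$$f(x)=\chi(\|x\|/\Lambda)\,p(x)+\big(1-\chi(\|x\|/\Lambda)\big)\,C_1\Lambda^2\|x\|^2.$$

Here $C_1\ge1$ is an absolute constant, and the starting point is the origin.

**Lemma 5.1.** *Suppose that $\|G_i\|\le2$ for all $i$. For suitable $C_0$ and $C_1$, we have $f\in\mathcal F(C_0\Lambda,C_0)$ and $f(0)-\inf f\le\Delta$. Moreover, $\|\nabla f(x)\|\le1$ implies $\|r_i\|\le6/\lambda_i$ for all $i$.*

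*Proof.* The map $x\mapsto(r_1,\dots,r_m)$ has constant, linear and bilinear parts of norm at most $2$, $\Lambda$ and $2$. Hence $\|\nabla^jp\|=\mathcal O(\Lambda^{4-j})$ on $\{\|x\|\le2\Lambda\}$ for $0\le j\le4$, with absolute constants. Choose $C_1$ so that $p\le C_1\Lambda^4$ there. The product rule gives the Lipschitz bounds. Also $f\ge0$ and $f(0)\le2\alpha_0^4$.

The derivative of $r_i$ along $x$ is $r_i-q_i$ for $i\ge2$, and $r_1+q_1$ for $i=1$. Therefore

$$\langle\nabla p(x),x\rangle\ge4\|x\|^4-\tfrac14\sum_i\|q_i\|^2\ge3\|x\|^4-1.$$

By the choice of $C_1$, differentiating the cutoff adds a nonnegative term to $\langle\nabla f(x),x\rangle$. Thus $\langle\nabla f(x),x\rangle>\|x\|$ whenever $\|x\|\ge1$.

If $\|\nabla f(x)\|\le1$, it follows that $\|x\|<1$ and that $f=p$ near $x$. The $i$th block of the gradient then gives $\lambda_i\|r_i\|\le5+4\|r_{i+1}\|$, with $r_{m+1}=0$. Backward induction, using $\lambda_i\ge24$, completes the proof. ∎

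Now give each $G_i$ independent $\mathcal N(0,1/d_i)$ entries, independently across $i$. Let $S_i$ be the span of the $i$th blocks of the first $i$ queries, and let $S_0=\{0\}$.

**Lemma 5.2.** *There are dimensions $d_1,\dots,d_m$ such that, for every algorithm, the following holds with probability at least $3/4$. For all $i$, we have $\|G_i\|\le2$ and*

$$\operatorname{dist}\big(G_i(z\otimes z),S_i\big)\ge\tfrac12\operatorname{dist}(z,S_{i-1})^2\qquad\text{for all }z\in\mathbb R^{d_{i-1}}.\tag{9}$$

*Proof.* Fix $i$, and condition on the other matrices and on the algorithm's randomness. The answer to a query $x$ is determined by the products $G_i(x_{i-1}\otimes w)$ and $G_i(w\otimes x_{i-1})$ for all $w$, followed by $G_i^\top r_i$. Reveal these products for the first $i-1$ queries. They determine the first $i$ queries, and hence $S_i$.

What has been revealed is $G_i$ on

$$V=S_{i-1}\otimes\mathbb R^{d_{i-1}}+\mathbb R^{d_{i-1}}\otimes S_{i-1},$$

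and $G_i^\top$ on a subspace $Y$ of dimension at most $i-1$. Conditionally on this information, the compression of $G_i$ from $V^\perp$ to $Y^\perp$ still has independent $\mathcal N(0,1/d_i)$ entries in orthonormal bases. This standard fact follows by induction on the revealed products, since orthogonal projections of an isotropic Gaussian onto orthogonal subspaces are independent; see Bayati and Montanari (2011).

Let $W=(S_i+Y+G_iV)^\perp$. This subspace is determined by the revealed information, and its dimension is at least $d_i-2m-d_{i-1}^2$. Fix $d_{i-1}$ and let $d_i\to\infty$. By the law of large numbers, the Gram matrices of $G_i$ and of its compression from $V^\perp$ to $W$ tend to identity matrices in probability, uniformly over algorithms.

Choose $d_i$ so that, except with probability $1/(4m)$, we have $\|G_i\|\le2$ and the compression shrinks no vector by more than a factor of two. Write $\Pi$ for orthogonal projection. Since $\Pi_WG_i$ vanishes on $V$, and $V^\perp=S_{i-1}^\perp\otimes S_{i-1}^\perp$,

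$$\|\Pi_WG_i(z\otimes z)\|\ge\tfrac12\|\Pi_{V^\perp}(z\otimes z)\|=\tfrac12\operatorname{dist}(z,S_{i-1})^2.$$

As $W\perp S_i$, this gives (9). Choose the dimensions successively and take a union bound. ∎

### 5.2 Upper bound

The matching method penalizes the Euclidean length of the Newton step. This makes that length roughly quadratic in the local norm of the step, which raises the order of convergence from two to four.

**Lemma 5.3.** *There is a deterministic algorithm that finds an $(\varepsilon_g,\varepsilon_H)$-stationary point within $\log_4\log(2+\kappa)+C'$ queries, where $C'$ depends only on $N$.*

*Proof.* Use the normalization of Section 4.2 with $R=100$, so that the gap is at most $100N$. Let $\gamma\le1/10$ be chosen below.

*Initial phase.* While $D_0(x)>\gamma^2/2$, compute the step $s$ for $\theta=0$ and move to the best of $x+s$ and $x\pm Rs$. By Lemma 4.1, this phase ends after $\mathcal O(1+N/\gamma^2)$ queries. Call its last point $z^0$, and put $A=\nabla^2f(z^0)+I$. Lemma 4.2 applies at $z^0$.

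*A bound on the third derivative.* For a unit vector $v$, let $t=\|v\|_A\ge1/\sqrt2$. Since $f(z^0\pm tv)\ge f(z^0)-100N$, (1) gives

$$\tfrac{t^3}6\big|\nabla^3f(z^0)[v]^3\big|\le100N+t^2+t^4.$$

By homogeneity, $|\nabla^3f(z^0)[v]^3|\le\mathcal O(1+N)\|v\|_A\|v\|^2$ for all $v$. Apply the polarization identity to three unit vectors, and use $L_T\le1$. For $\|x-z^0\|\le1$, we obtain

$$|\nabla^3f(x)[a,b,c]|\le\Gamma\big(\|a\|_A\|b\|\|c\|+\|a\|\|b\|_A\|c\|+\|a\|\|b\|\|c\|_A\big),\tag{10}$$

where $\Gamma\ge1$ depends only on $N$. The right side is at most $6\Gamma\|a\|_A\|b\|_A\|c\|_A$. Hence $\nabla^2f+I\succeq A/2$ on the ellipsoid

$$\mathcal E=\{x:\|x-z^0\|_A\le1/(12\Gamma)\}.$$

We take $\gamma=1/(72\Gamma)$.

*Final phase.* Put $w^0=\nabla f(z^0)$ and $A_j=\nabla^2f(z^j)+I$. Iterate

$$s^j=\arg\min_s\ \langle w^j,s\rangle+\tfrac12\langle A_js,s\rangle+2^{-j-1}\|s\|,\qquad z^{j+1}=z^j+s^j,$$

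$$w^{j+1}=\nabla f(z^{j+1})-\nabla f(z^j)-\nabla^2f(z^j)s^j.$$

Let $E_j=\|s^j\|_A^2+2^{-j}\|s^j\|$. If $z^j\in\mathcal E$, optimality gives $E_j\le2|\langle w^j,s^j\rangle|$. In particular, $E_0\le4\gamma^2$.

We claim that $E_j\le\beta\,4^{-j}2^{-4^j}$ with $\beta=(24\Gamma)^{-2}$. This holds for $j=0$. If it holds up to $j$, then $\sum_{i\le j}\|s^i\|_A\le2\sqrt\beta$, so $z^0,\dots,z^{j+1}\in\mathcal E$. Apply (10) to the integral form of the Taylor remainder $w^{j+1}$, using $\|s^i\|_A\le\sqrt{E_i}$ and $\|s^i\|\le2^iE_i$. This gives

$$E_{j+1}\le\Gamma4^j\Big(E_j^2\sqrt{E_{j+1}}+4E_j^{3/2}E_{j+1}\Big).$$

The coefficient of $E_{j+1}$ on the right is at most $1/2$. Thus $E_{j+1}\le4\Gamma^216^jE_j^4$, which proves the claim for $j+1$.

*Termination.* Summing the definition of $w^{j+1}$ yields

$$\nabla f(z^{j+1})=w^{j+1}+\sum_{i\le j}(w^i+A_is^i)-(z^{j+1}-z^0).$$

By optimality, the $i$th summand has norm at most $2^{-i-1}$. The last term has norm at most $1/4$. By (3) and $\|s^j\|\le2^{-4^j}$, we have $\|w^{j+1}\|\le\frac\kappa24^{-4^j}$.

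Therefore $\|\nabla f(z^{j+1})\|\le2$ once $4^j\ge\log_4\kappa$. Finally, $\nabla^2f\succeq-\frac34I$ on $\mathcal E$. ∎

**Theorem 5.4.** *Fix $L_T,\Delta,\varepsilon_g,\varepsilon_H>0$. Consider the least number of second-order queries that suffices to find an $(\varepsilon_g,\varepsilon_H)$-stationary point of every $f\in\mathcal F(L_H,L_T)$ with gap at most $\Delta$, in every dimension. As $L_H\to\infty$, this number is*

$$\log_4\log L_H+\mathcal O(1),$$

*where the additive constant depends only on the fixed parameters. The same holds for randomized algorithms with success probability at least $1/2$. The lower bound needs only the gradient condition.*

*Proof.* The upper bound is Lemma 5.3.

For the lower bound, work on the event of Lemma 5.2. Suppose that one of the first $m$ queries $x$ has $\|\nabla f(x)\|\le1$. Put $t_i=\operatorname{dist}(x_i,S_i)$, so that $t_0=\alpha_0$. Lemma 5.1 and (9) give

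$$\lambda_it_i\ge\tfrac12t_{i-1}^2-6/\lambda_i.$$

If $t_{i-1}\ge\alpha_{i-1}$, then $t_i\ge\alpha_{i-1}^2/(4\lambda_i)=\alpha_i$. By induction $t_m>0$, which contradicts $x_m\in S_m$.

By averaging, some fixed choice of matrices with $\|G_i\|\le2$ defeats the first $m$ queries with probability at least $3/4$. The recursion for $\alpha_i$ gives $\log\Lambda\le4^m\log(96/\alpha_0)$. Hence $C_0\Lambda\le L_H$ for some $m=\log_4\log L_H-\mathcal O(1)$. ∎

Third-order methods need $\mathcal O(1+N)$ evaluations on the same class, whatever the value of $L_H$ (Cartis et al., 2020). By Theorem 5.4, no second-order algorithm has a dimension-free guarantee in terms of $L_T,\Delta,\varepsilon_g,\varepsilon_H$ alone.

## 6 Concluding Remarks

We have identified two costs of giving up the third derivative. Deterministic memoryless methods lose the exponent $4/3$ if they are continuous and equivariant, or if they are descent methods, although randomization restores it. In addition, every second-order method pays $\log_4\log L_H$ queries, up to an additive constant, in sufficiently high dimension.

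The lower bounds of Section 3 do not cover single-loop methods that retain information from earlier iterations. They also leave open deterministic memoryless rules that both increase the objective and violate continuity or equivariance. Algorithm 1 uses known Lipschitz bounds and exact subproblem solutions, and its constants are far from practical. It would be interesting to develop an adaptive version based on Hessian–vector products.

## References

- Y. Arjevani, O. Shamir, and R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. *Mathematical Programming*, 178, 2019.
- M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Transactions on Information Theory*, 57, 2011.
- E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos, and Ph. L. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Mathematical Programming*, 163, 2017.
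- Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. "Convex until proven guilty": Dimension-free acceleration of gradient descent on non-convex functions. *ICML*, 2017.
- Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.
- C. Cartis, N. I. M. Gould, and Ph. L. Toint. Worst-case evaluation complexity and optimality of second-order methods for nonconvex smooth optimization. *Proceedings of the ICM*, 2018.
- C. Cartis, N. I. M. Gould, and Ph. L. Toint. A concise second-order complexity analysis for unconstrained optimization using high-order regularized models. *Optimization Methods and Software*, 35, 2020.
- N. Doikov and G. N. Grapiglia. On the complexity of lower-order implementations of higher-order methods. arXiv:2510.07992, 2025.
- C. He and S. Zhang. Proximal point Newton methods for nonconvex optimization. arXiv preprint, October 2026.
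- A. Kabgani. Multi-rate high-order regularization with an order-$(p-2)$ oracle. arXiv:2611.01819, 2026.
- D. Kovalev, S. Horváth, and P. Richtárik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. *ALT*, 2020.
- C. McMullen. Families of rational maps and iterative root-finding algorithms. *Annals of Mathematics*, 125, 1987.
- Yu. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Mathematical Programming*, 108, 2006.
- Y. Yu, P. Xu, and Q. Gu. Third-order smoothness helps: Faster stochastic optimization algorithms for finding local minima. *NeurIPS*, 2018.
- H. Zhang, W. Wu, F. Zhang, C. Zhang, C. Zheng, C. Fang, H. Li, and Z. Lin. Matching randomized first-order bounds for higher-order smooth nonconvex optimization. arXiv:2610.17074, 2026.
- D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.
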